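# ON THE NUMBER OF PIECES ON WHICH A LINEARLY CONSTRAINED PROBLEM IS CONTINUOUS

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper belongs to the stability theory of mathematical programming (see [1, 2]). It also bears on computation with real numbers [3–6], since the numbers found here are lower bounds on how many cases must be distinguished by an algorithm built from continuous operations.

## ABSTRACT

We divide the feasible systems of $m$ linear inequalities in $n$ unknowns into as few pieces as possible, so that on each piece the solution depends continuously on the coefficients. When the unknowns range over a fixed $n$-dimensional polytope, exactly $mn+1$ pieces are needed. This is so whether one asks for the feasible set, for one feasible point, or for the minimizer of a fixed strictly convex function. We also find the exact number for the feasible set of equations and inequalities over any $n$-dimensional polyhedron, and for one solution of a nonzero system of two or more inequalities in unrestricted unknowns.

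## CONTENTS

I. COUNTING PIECES (Sections I.1–I.2)

II. SYSTEMS OF LINEAR CONSTRAINTS (Sections II.1–II.3)

REFERENCES

---

Dantzig, Folkman and Shapiro [1] showed that the solution of a linearly constrained problem may jump at a degenerate system, and that continuity returns if the systems are confined to a set on which certain ranks do not change. We ask: How many sets does it take to cover all feasible systems, if the solution is to be continuous on each of them?

For $q$ linear equations in $n$ unknowns one sorts the systems by rank, which gives $\min(q,n)+1$ pieces. For inequalities, the rank condition of [1] refers to those which hold as equations on the feasible set. Sorting by this information gives exponentially many pieces. A general dimension argument lowers the bound to $m(n+1)+1$, but does not show whether a few well-chosen ranks would do as well. We find that they would not. For $m$ variable inequalities imposed on a fixed set $C$, the exact numbers are as follows.

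| Fixed set $C$ | What is to be continuous | Least number of pieces |
|---|---|---|
| $n$-dimensional polytope | the feasible set, or one feasible point, or the minimizer of a fixed strictly convex function | $mn+1$ |
| $n$-dimensional polytope | the minimum set of a variable linear function, or one of its points | $(m+1)n+1$ |
| $E^n$ | the feasible set | $1+\sum_{i=1}^{m}\min(i,n)$ |
| $E^n$, with $m\ge2$ and the zero system omitted | one feasible point | $1+\sum_{i=1}^{m-1}\min(i,n)$, and one more if $n\ge m$ |

The order $mn$ is not produced only by minute jumps. Suppose that a coordinate is minimized over the feasible part of the unit cube, $n\ge2$, and that an error of $\epsilon$ in the value is allowed. Rounding the value uses $\lceil 1/(2\epsilon)\rceil$ pieces. We show that nothing does better as long as this number is at most $n\lfloor m/2\rfloor+1$.

The quantity we compute goes back to Weihrauch and is called the *cardinal of discontinuity* by Ziegler [3], who determined it for homogeneous linear equations and for eigenvector problems. As in the work of Smale [6] and Hertling [4], it bounds from below the number of leaves of a computation tree with continuous operations. The closest work on inequalities is that of Pauly [5]. He classified the discontinuity of solving them over a cube, the size of the system being unrestricted, by a reduction to finitely many divisions. We have not found the numbers for given $m$ and $n$ in the literature.

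Part I contains the general tools. Part II applies them to linear constraints.

## I

## COUNTING PIECES

### Section I.1

The *inner limit* of a sequence of nonempty sets $A^r\subset E^n$ consists of the limits of convergent sequences $x^r\in A^r$. The *outer limit* consists of the cluster points of all sequences $x^r\in A^r$. We write $\lim A^r=A$ when both equal $A$.

Let $\Phi$ assign a nonempty closed subset of $E^n$ to each point of a metric space $T$. It is *closed* if $s^r\to s$ implies that $\Phi(s)$ contains the outer limit of the $\Phi(s^r)$. It is *lower semicontinuous* if $\Phi(s)$ is always contained in the inner limit, and *continuous* if it has both properties. A *selection* of $\Phi$ is a function $\sigma$ with $\sigma(s)\in\Phi(s)$.

Let $\kappa(\Phi)$ be the least number of pieces in a partition of $T$ such that the restriction of $\Phi$ to each piece is continuous. The pieces may be arbitrary sets. We use the same notation for point-valued functions, and put
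$$\kappa^*(\Phi)=\min\{\kappa(\sigma)\mid \sigma\text{ is a selection of }\Phi\}.$$
By Michael's theorem [7], a lower semicontinuous function on a metric space whose values are nonempty closed convex subsets of $E^n$ has a continuous selection. Thus $\kappa^*(\Phi)\le\kappa(\Phi)$ when the values are convex.

Our lower bounds come from repeated perturbation, as do those of Ziegler ([3], Lemma 16). Fix a finite partition of $T$, and let $\nu(s)\ge1$ be the number of pieces whose closures contain $s$.

**Lemma I.1.1.** Let $s_0$ lie in the piece $X$.

(a) $\nu(s)\le\nu(s_0)$ for all $s$ near $s_0$.

(b) Let $\lambda$ be a lower semicontinuous real function on $T$, with $\lambda\le\alpha$ at all points of $X$ near $s_0$. Then $\nu(s)<\nu(s_0)$ for all $s$ near $s_0$ at which $\lambda(s)>\alpha$.

*Proof.* Choose an open neighborhood $U$ of $s_0$ which meets only pieces whose closures contain $s_0$. This gives (a). For (b), shrink $U$ so that $\lambda\le\alpha$ on $X\cap U$. Then $\lambda\le\alpha$ on $\overline X\cap U$, so $X$ is not counted at a point of $U$ where $\lambda>\alpha$. Q.E.D.

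**Corollary I.1.2.** Let $\Phi$ be closed. Suppose either that $\Phi$ is continuous on each piece and $x\in\Phi(s_0)$, or that a selection $\sigma$ is continuous on each piece and $x=\sigma(s_0)$. If $s^r\to s_0$ and $\operatorname{dist}(x,\Phi(s^r))\ge\delta>0$, then $\nu(s^r)<\nu(s_0)$ for large $r$.

*Proof.* Since $\Phi$ is closed, $\lambda(s)=\operatorname{dist}(x,\Phi(s))$ is lower semicontinuous. Take $\alpha=\delta/2$. Q.E.D.

A passage from one point to another with smaller $\nu$ will be called a *step*. If $L$ steps can be made in succession, the partition has at least $L+1$ pieces.

### Section I.2

In this section we construct partitions. We use the following facts about semialgebraic sets ([8], Chapters 2 and 4). They are preserved by Boolean operations, closure and semialgebraic images. Closure preserves dimension, and images do not increase it. If $Y$ is nonempty, $\dim(\overline Y-Y)<\dim Y$. If all nonempty fibers of a semialgebraic map have dimension $j$, the dimension of the domain exceeds that of the image by $j$. The empty set has dimension $-\infty$.

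The first lemma is a standard peeling argument; compare the levels of Hertling [4].

**Lemma I.2.1.** Let a closed semialgebraic set $Z$ of dimension $D$ be divided into finitely many semialgebraic classes. There is a function $h:Z\to\{0,\dots,D\}$ with the following property. If $z^r\to z$ and $h(z^r)=d$ for all $r$, then $h(z)\le d$. If moreover $h(z)=d$, then $z^r$ is in the class of $z$ for large $r$.

*Proof.* For $Y\subset Z$ let
$$\partial Y=\bigcup_K\big(\overline{Y\cap K}-(Y\cap K)\big),$$
where $K$ runs over the classes. Put $Z_D=Z$ and $Z_{d-1}=\overline{\partial Z_d}$. These sets are closed and nested, and $\dim Z_d\le d$, so $Z_{-1}$ is empty. Let $h(z)$ be the least $d$ with $z\in Z_d$.

If $z^r\in Z_d$ and $z^r\to z$, then $z\in Z_d$. If infinitely many $z^r$ lie in one class which does not contain $z$, then $z\in\partial Z_d\subset Z_{d-1}$. Q.E.D.

The next lemma is needed only in Section II.2. Let $\Pi$ be the hyperplane of $E^m$ on which the coordinates sum to zero, and let $\mathcal G$ be the set of subspaces of $\Pi$ of dimension at most $n$. Subspaces converge when their orthogonal projection matrices do. Two subspaces are in the same *class* if their projections on each set of coordinates have the same dimension.

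**Lemma I.2.2.** Let $D=\sum_{i=1}^{m-1}\min(i,n)$. There is a function $h:\mathcal G\to\{0,\dots,D\}$ with the following property. Suppose that $U^r\to V$, that $h(U^r)=d$ for all $r$, and that $U$ is a subspace of codimension $j$ in $V$. Then

(a) $h(U)\le d$, with equality only if $j=0$ and $U^r$ is in the class of $U$ for large $r$;

(b) $h(U)\le d-3$ if $j\ge2$.

*Proof.* Let $Z$ be the set of symmetric positive semidefinite $m\times m$ matrices whose ranges belong to $\mathcal G$, classified by the classes of their ranges. The matrices with a given $k$-dimensional range form a set of dimension $k(k+1)/2$. Hence those of rank $k$ form a set of dimension
$$k(m-1-k)+k(k+1)/2=\sum_{i=1}^{m-1}\min(i,k).$$
So $Z$ is a closed semialgebraic set of dimension $D$.

Call $Y\subset Z$ *saturated* if membership in $Y$ depends only on the range. The closure of a saturated set is saturated. Indeed, let $G^r\to G$, and let $G'$ have the same range as $G$. Then $G'=G^{1/2}RG^{1/2}$ for some positive definite $R$. The matrix $(G^r)^{1/2}R(G^r)^{1/2}$ has the range of $G^r$ and tends to $G'$. It follows that $\partial Y$ is saturated when $Y$ is.

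Let $Y$ be saturated and semialgebraic. Let $SY$ consist of the matrices in $Z$ whose range has codimension two in the range of a member of $Y$. If the $k$-dimensional ranges occurring in $Y$ form a family of dimension $\tau$, they contribute to $Y$ a set of dimension $\tau+k(k+1)/2$. For $k\ge2$ they contribute to $SY$ a set of dimension at most
$$\tau+2(k-2)+\frac{(k-2)(k-1)}2=\tau+\frac{k(k+1)}2-3.$$
Hence $\dim SY\le\dim Y-3$.

Put $Z_d=Z$ for $d\ge D$, and
$$Z_d=\overline{\partial Z_{d+1}\cup SZ_{d+3}}\qquad\text{for } d<D.$$
By downward induction, $Z_d$ is closed, saturated and semialgebraic, $Z_d\subset Z_{d+1}$, and $\dim Z_d\le d$. Let $h(U)$ be the least $d$ for which $Z_d$ contains the orthogonal projection $P_U$ on $U$.

Under the hypotheses of the lemma, $P_V\in Z_d$. For $j=0$ we argue as in Lemma I.2.1. For $j\ge1$, the matrices $P_U+tP_V$ with $t>0$ lie in $Z_d$ and in the class of $V$, while their limit $P_U$ is in another class. Hence $P_U\in Z_{d-1}$. This proves (a).

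If $j\ge2$, then $U$ lies in a subspace $U'$ of codimension two in $V$, and $P_{U'}\in SZ_d\subset Z_{d-3}$. By (a), applied to a constant sequence, $h(U)\le h(U')\le d-3$. Q.E.D.

## II

## SYSTEMS OF LINEAR CONSTRAINTS

### Section II.1

Let $C=\{x\in E^n\mid e(x)\le0\}$ be a fixed polyhedron of dimension $n\ge1$, and let $k$ be the rank of the matrix of the affine function $e$. The *lineality space* of a polyhedron consists of the translations which carry it onto itself. That of $C$ has dimension $n-k$. Thus $k=n$ for a polytope or an orthant, and $k=0$ for $E^n$.

A *system* is a pair of affine functions $f:E^n\to E^m$ and $g:E^n\to E^q$, with matrices $A$ and $B$. Its *rows* are the coordinates of $f$ and $g$. Put
$$H(f,g)=\{x\in C\mid f(x)\le0,\ g(x)=0\}.$$
When $q=0$ we write $H(f)$. Let $T$ be the set of *feasible* systems, those for which $H$ is nonempty, metrized by their coefficients. The function $H$ is closed on $T$.

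We rely on the following result.

**Proposition II.1.1** ([1], Corollary II.3.4). Let $(f^r,g^r)\to(f,g)$ be feasible systems with $C=E^n$. Let $I$ index the coordinates of $f$ which vanish throughout $H(f,g)$. If the rank of the matrix of $(f_I^r,g^r)$ is at most that of $(f_I,g)$ for large $r$, then $\lim H(f^r,g^r)=H(f,g)$.

The *pattern* of $(A,B)$ is the list of the ranks of the matrices formed from $B$ together with any set of rows of $A$ and of the matrix of $e$. Adjoining $e$ to $f$, we see that $H$ is continuous on any set of feasible systems with a common pattern.

**Theorem II.1.2.** Let
$$N=1+\sum_{i=1}^m\min(k+i,\,n)+\sum_{j=1}^{\min(q,n)}\min(k+m+1,\,n-j+1).$$
Then $\kappa(H)=N$. If $C$ is bounded, then also $\kappa^*(H)=N$.

*Proof.* We first show that $N$ pieces suffice. Choose coordinates so that $e$ depends only on the first $k$ of them. Consider the compact group of transformations
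$$(A,B)\to(AR,\,R'BR),$$
where $R$ and $R'$ are orthogonal and $R$ acts only on the last $n-k$ coordinates. These transformations preserve the pattern. We use them to produce zeros in $A$ and $B$.

By the Gram–Schmidt process we can make row $i$ of $A$ vanish outside the first $\min(k+i,n)$ columns. Then $A$ vanishes outside the first $p=\min(k+m,n)$ columns. By the singular value decomposition we can make the block formed by the last $n-p$ columns of $B$ diagonal, without changing $A$. A row of $B$ with index $j\le n-p$ now has $p+1=k+m+1$ free entries.

The rows of $B$ with $j>n-p$ vanish outside the first $p$ columns, and an orthogonal transformation of these rows puts them in upper triangular form. Row $j$ then has $n-j+1$ free entries, or none if $j>n$. Thus every orbit meets a fixed linear space $Z$ of dimension $N-1$.

Apply Lemma I.2.1 to $Z$, classified by pattern. Define the *label* of $(A,B)$ to be the least value of $h$ on the intersection of its orbit with $Z$. There are at most $N$ labels. We claim:

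(1) If $(A^r,B^r)\to(A,B)$ and all these pairs have the same label $d$, then $(A^r,B^r)$ has the pattern of $(A,B)$ for large $r$.

If not, pass to a subsequence along which the patterns differ from that of $(A,B)$. Choose transformations carrying $(A^r,B^r)$ to points $z^r\in Z$ with $h(z^r)=d$. By compactness we may assume that the transformations converge. Then $z^r$ tends to a point $z\in Z$ in the orbit of $(A,B)$. We have $h(z)\ge d$ by the definition of the label. Lemma I.2.1 now shows that $z^r$ has the pattern of $z$ for large $r$, a contradiction.

By (1), $H$ is continuous on the feasible systems with any one label. Hence $\kappa(H)\le N$.

For the opposite inequality we add a small function to a degenerate row. This device appears in the proof of (II.1.5) in [1]. Here it is applied many times to each row.

**Lemma II.1.3.** Let $P$ be a polyhedron and let $u,v$ be real affine functions. Suppose that $u\ge0$ on $P$ and that $F=\{x\in P\mid u(x)=0\}$ is nonempty. Let $t>0$.

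(a) Every point of $P$ with $u+tv\le0$ has $v\le0$.

(b) If $v\ge0$ on $F$ and $t$ is small, then $u+tv\ge0$ on $P$, and its zero set in $P$ is $\{x\in F\mid v(x)=0\}$.

(c) If $v$ takes both signs on $F$, then the subsets of $P$ defined by $u+tv\le0$ and by $u+tv=0$ have dimensions $\dim P$ and $\dim P-1$. The lineality space of each consists of the vectors in that of $P$ along which $v$ is constant.

*Proof.* Part (a) is clear. In (b), the affine form of Farkas' lemma [9] gives $\beta\ge0$ with $v+\beta u\ge0$ on $P$. For $t\beta<1$ the assertion follows from
$$u+tv=(1-t\beta)u+t(v+\beta u).$$
In (c), $u+tv$ takes both signs on $P$, so its zero set meets the relative interior of $P$ without containing $P$. Finally, $u$ is bounded below on $P$, so it is constant along the lineality space. Q.E.D. (II.1.3).

Now fix a finite partition of $T$ with $H$ continuous on each piece. We start from the zero system and treat the rows one at a time, the inequalities first.

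Suppose that $C$ and the rows already treated define a polyhedron $P$ of dimension $d\ge1$, whose lineality space has dimension $\ell$. The other rows are still zero. Let $u$ be the next row, so that at first $u=0$. As long as $u\ge0$ on $P$, the feasible set is the face $F$ of $P$ on which $u$ vanishes, whether the row is an inequality or an equation. There are two moves.

*Descent.* If $\dim F>\max(\ell,1)$, choose a facet $F'$ of $F$ and a point $x\in F-F'$. Choose $v$ to be zero on $F'$ and positive on $F-F'$.

*Cut.* If $\dim F=\max(\ell,1)$, choose $x\in F$. Choose $v$ to be positive at $x$ and negative at some other point of $F$.

In either case replace $u$ by $u+tv$. For small $t>0$ the new system is feasible, by (b) or (c). By (a) its feasible set lies in the half-space $v\le0$, which misses $x$ and does not depend on $t$. By Corollary I.1.2 the move is a step for suitable small $t$.

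After a descent, (b) shows that we can continue with $F'$ in place of $F$. After the cut we go on to the next row. The row has therefore supplied
$$d-\max(\ell,1)+1=\min(d-\ell+1,\,d) \tag{2}$$
steps. If $\ell\ge1$, the face which is cut is a translate of the lineality space. Thus, by (c), the next polyhedron has lineality dimension $\max(\ell-1,0)$. Its dimension is $d$ after an inequality and $d-1$ after an equation.

At the $i$-th inequality we have $d=n$ and $\ell=\max(n-k-i+1,0)$, so (2) equals $\min(k+i,n)$. At the $j$-th equation, $j\le n$, we have $d=n-j+1$ and $\ell=\max(n-k-m-j+1,0)$, so (2) equals $\min(k+m+1,n-j+1)$. In all we have made $N-1$ steps, and $\kappa(H)\ge N$.

Suppose finally that only a selection $\sigma$ is continuous on each piece. Then $x$ must be the value of $\sigma$ at the current system. A cut is possible whatever $x$ is. So is a descent, provided that the facets of $F$ have no point in common. This holds for every polytope of positive dimension. Hence $\kappa^*(H)\ge N$ if $C$ is bounded. Q.E.D. (II.1.2).

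**Example.** For $k=n$ and $q=0$ we obtain $N=mn+1$. For $q\le n$ equations in unrestricted unknowns we recover the number of possible ranks, $N=q+1$. If the same equations are to be solved with $x\ge0$, as in Corollary II.3.6 of [1], then $N=1+qn-q(q-1)/2$.

### Section II.2

In this section $C=E^n$ and $q=0$. A feasible set may now be a cone, and a selection which picks its apex cannot be dislodged by a descent. We determine how much is saved in this way.

**Theorem II.2.1.** Let $m\ge2$, and let $H_0$ be the restriction of $H$ to the set $T_0$ of feasible systems other than $f=0$. Let $D=\sum_{i=1}^{m-1}\min(i,n)$. Then
$$\kappa^*(H_0)=\begin{cases}D+1&\text{if } n<m,\\ D+2&\text{if } n\ge m.\end{cases}$$

(Note. By Theorem II.1.2, $\kappa(H)=D+\min(m,n)+1$. Restoring the single point $f=0$ raises $\kappa^*$ by at most one. We do not determine when it does so.)

*Proof.* We begin with the lower bound. Fix a selection and a finite partition of $T_0$ on whose pieces it is continuous.

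Call $f$ *$i$-simplicial* if $f_1,\dots,f_i$ are linearly independent affine functions, the other rows are zero, and
$$\theta_1f_1+\dots+\theta_if_i=-1\quad\text{for some }\theta_1,\dots,\theta_i>0. \tag{3}$$
Then $(f_1,\dots,f_i)$ maps $E^n$ onto the hyperplane $\theta\cdot w=-1$ of $E^i$. So $H(f)$ is the product of an $(i-1)$-simplex and a space $L$ of dimension $n-i+1$. We start from the 1-simplicial system $(-1,0,\dots,0)$.

Let $f$ be $i$-simplicial, with $i\le n$ and $i<m$. In any face of $H(f)$ of dimension greater than $\dim L$, the facets have no common point. Hence row $i+1$ supplies $i-1$ descents and a cut, as in Section II.1. After these $i$ steps, $f_{i+1}$ is not constant along $L$, so it is independent of the earlier rows. Replacing $f_1$ by $f_1-tf_{i+1}$, with $t>0$, gives an $(i+1)$-simplicial system in which $\theta_{i+1}=t\theta_1$. For small $t$ this does not increase $\nu$, by Lemma I.1.1(a).

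If $n<m$, we reach an $(n+1)$-simplicial system after $1+\dots+n$ steps. Its feasible set is a polytope, so each remaining row supplies $n$ steps. The total is $D$.

If $n\ge m$, we stop at an $(m-1)$-simplicial system and make only the $m-2$ descents with the last row $u$. We have then made $D-1$ steps. By Farkas' lemma and (3), for each $t>0$ we can write
$$u+t=-\sum_{j<m}\beta_jf_j\quad\text{with all }\beta_j>0.$$
Choose a linear function $y$ which is not constant along $L$. For a real affine function $w$ put $\Lambda_tw=w-t\,w(0)\,y$, and consider the system
$$f^t=\big(\Lambda_tf_1,\dots,\Lambda_tf_{m-1},\Lambda_t(u+t)\big).$$
It tends to the current system as $t\to0$. Since $f^t_m=-\sum\beta_jf^t_j$, its last row is nonnegative on the polyhedron defined by the others, and $H(f^t)$ is the common zero set of the first $m-1$ rows.

These rows have independent linear parts. Indeed, let $w$ be a combination of $f_1,\dots,f_{m-1}$ with $\Lambda_tw$ constant. Since $w$ is constant along $L$ and $y$ is not, $w(0)=0$. Then $w=\Lambda_tw$ is constant, so $w=0$.

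Thus $H(f^t)$ is an affine subspace of dimension $n-m+1\ge1$. Applying $\Lambda_t$ to (3), we find that $y=1/t$ on it. So $H(f^t)$ recedes to infinity as $t\to0$, and the passage to $f^t$ is a step for suitable small $t$. A cut with the last row gives one more. The total is $D+1$, and the lower bound is proved.

We turn to the upper bound. For $f(x)=Ax+b$ in $T_0$, let $W(f)\subset E^m$ be the column space of $(A,b)$, and let $\rho(f)=\dim W(f)\ge1$.

Call $f$ *concurrent* if $f(x)=0$ has a solution. The rank of $A$ is $\rho(f)$ if $f$ is concurrent, and $\rho(f)-1$ otherwise. Call $f$ *tight* if $W(f)$ contains no nonzero vector $w\le0$. A tight system vanishes throughout its feasible set, and so is concurrent.

With $\Pi$ and $h$ as in Lemma I.2.2, define
$$\eta(f)=\min\{h(U)\mid U\subset W(f)\cap\Pi,\ \dim U=\rho(f)-1\}.$$

**Lemma II.2.2.** Let $f^r\to f$ in $T_0$, with $\rho(f^r)=\rho(f)+j$ and $\eta(f^r)=d$ for all $r$. (Necessarily $j\ge0$.)

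(a) $\eta(f)\le d$, with equality only if $j=0$. If $j\ge2$, then $\eta(f)\le d-3$.

(b) If $\eta(f)=d$ and none of the systems $f,f^r$ is tight, then $\lim H(f^r)=H(f)$.

*Proof.* Let $U^r$ attain the minimum defining $\eta(f^r)$. For (a) we may pass to a subsequence along which $W(f^r)\to W'$ and $U^r\to V$. Then $W(f)\subset W'$, and $V\subset\Pi$ has codimension one in $W'$. Hence $V\cap W(f)$ contains a subspace $U$ of dimension $\rho(f)-1$. It has codimension $j$ in $V$, and Lemma I.2.2 applies.

In (b) we have $j=0$, so $W(f^r)\to W(f)$. None of these spaces lies in $\Pi$, because each contains a nonzero vector $w\le0$. Therefore $U^r=W(f^r)\cap\Pi$ tends to $U=W(f)\cap\Pi$, and $h(U^r)=h(U)$. By Lemma I.2.2, $U^r$ is in the class of $U$ for large $r$.

Choose matrices $K^r\to K$ whose columns are bases of $U^r$ and $U$. Choose vectors $a^r\to a$ in $W(f^r)$ and $W(f)$ with coordinate sum $-1$. The systems $K^rz+a^r\le0$ and $Kz+a\le0$ are feasible, and have the same pattern for large $r$. By Proposition II.1.1 the sets
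$$Q^r=\{w\in W(f^r)\mid w\le0,\ \textstyle\sum w_i=-1\}$$
converge to the corresponding set $Q$ for $f$. (If $U=\{0\}$, this says only that $a^r\to a$.)

Let $x\in H(f)$. Then $f(x)$ is a nonnegative multiple of a point of $Q$, so it is the limit of vectors $w^r\le0$ in $W(f^r)$. The matrices $(A^r,b^r)$ converge without change of rank, so their smallest positive singular values stay away from zero. Hence there are $\xi^r\to0$ and $\tau^r\to0$ with
$$A^r\xi^r+\tau^rb^r=w^r-f^r(x).$$
For large $r$ the point $x^r=(x+\xi^r)/(1+\tau^r)$ satisfies $f^r(x^r)=w^r/(1+\tau^r)\le0$, and $x^r\to x$. Since $H$ is closed, this proves (b). Q.E.D. (II.2.2).

Call $f$ *exposed* if it is a limit of systems in $T_0$ at which $\rho=\rho(f)+1$ and $\eta=\eta(f)+1$. We say that $f$ is of the *second kind* if it is tight, or if it is concurrent and not exposed. All other systems are of the *first kind*. Assign to $f$ a label and a nonempty closed convex set $G(f)\subset H(f)$ as follows.

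| Kind of $f$ | Label | $G(f)$ |
|---|---|---|
| first | $\eta(f)$ | $H(f)$ |
| second | $\eta(f)+1$ | the solution set of $f(x)=0$ |

The labels lie between $0$ and $D+1$. If $n<m$, the label $D+1$ does not occur. For a concurrent $f$ has $\rho(f)-1\le n-1$, so a subspace $U$ attaining $\eta(f)$ is properly contained in a member of $\mathcal G$. Then $h(U)\le D-1$ by Lemma I.2.2(a), applied to a constant sequence.

By Michael's theorem, it remains to show that $G$ is lower semicontinuous on the systems with a given label. Let $f^r\to f$ be such systems. We may pass to subsequences, so assume that the $f^r$ are all of one kind, that all or none of them are concurrent, and that $\rho(f^r)=\rho(f)+j$. There are four cases.

*Both of the first kind.* No system is tight, and $\eta(f^r)=\eta(f)$. Lemma II.2.2(b) applies.

*Both of the second kind.* Again $\eta(f^r)=\eta(f)$, so $j=0$. The equations $f^r(x)=0$ and $f(x)=0$ are solvable and their matrices have the same rank. Their solution sets converge by Proposition II.1.1.

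*$f$ of the first kind, $f^r$ of the second.* Then $\eta(f^r)=\eta(f)-1$, which is impossible by Lemma II.2.2(a).

*$f$ of the second kind, $f^r$ of the first.* Then $\eta(f^r)=\eta(f)+1$, so $j\le1$.

Suppose $j=0$. For large $r$,
$$\operatorname{rank}A^r\ge\operatorname{rank}A=\rho(f)=\rho(f^r).$$
So $f^r$ is concurrent and $\operatorname{rank}A^r=\operatorname{rank}A$. The solution sets of $f^r(x)=0$ lie in $G(f^r)$ and converge to $G(f)$, as required.

Suppose $j=1$. Then $f$ is exposed, and being of the second kind it is tight. If the $f^r$ were concurrent, they would be exposed, being of the first kind. A diagonal sequence would then converge to $f$ with $\rho=\rho(f)+2$ and $\eta=\eta(f)+2$, contrary to Lemma II.2.2(a). So the $f^r$ are not concurrent, and
$$\operatorname{rank}A^r=\rho(f^r)-1=\rho(f)=\operatorname{rank}A.$$
Every coordinate of $f$ vanishes on $H(f)$, so Proposition II.1.1 gives
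$$\lim G(f^r)=\lim H(f^r)=H(f)=G(f).$$
Q.E.D. (II.2.1).

### Section II.3

In this section we pass from the feasible set to the minimum. Throughout, $C$ is an $n$-dimensional polytope. As in [1], $M(\varphi|H)$ is the set of points of $H$ at which $\varphi$ is least, and $M^*(\varphi|H)$ is its element when there is only one.

**Corollary II.3.1.** Let $\varphi:E^n\to R$ be strictly convex. Then the minimizer $M^*(\varphi|H(f,g))$ and the minimum value, as functions on $T$, both have $\kappa=N$. For $q=0$ this is $mn+1$.

*Proof.* Wherever $H$ is continuous, so is the minimizer ([1], Theorem I.3.2), and hence so is the value. The minimizer is a selection, so it needs $N$ pieces.

For the value, make the moves of Section II.1 with $x$ the current minimizer. As $t\to0$, the new feasible sets accumulate only in the compact set $\{x'\in F\mid v(x')\le0\}$, on which $\varphi>\varphi(x)$. The value is lower semicontinuous, so Lemma I.1.1(b) shows that each move is a step. Q.E.D.

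**Corollary II.3.2.** Let $q=0$. For $f\in T$ and $c\in E^n$, let $M(f,c)$ be the minimum set of $c\cdot x$ on $H(f)$. Then
$$\kappa(M)=\kappa^*(M)=(m+1)n+1.$$

*Proof.* Adjoin $c$ to $A$ as a further row, and give $(f,c)$ the label of this matrix from the proof of Theorem II.1.2. There are at most $(m+1)n+1$ labels.

Let $(f^r,c^r)\to(f,c)$ with a common label. By (1), the enlarged matrices have a common pattern for large $r$. In particular $\lim H(f^r)=H(f)$. As $C$ is compact, the minimum values $\mu^r$ converge to the minimum value $\mu$. The minimum sets are the feasible sets of the convergent systems
$$f^r(x)\le0,\qquad c^r\cdot x-\mu^r\le0,$$
so they converge too.

Conversely, fix a selection of $M$ and a finite partition on whose pieces it is continuous. It is also a selection of the closed function $(f,c)\to H(f)$. Keeping $c=0$, we make $mn$ steps as in Section II.1, and arrive at a pair $(f,0)$ for which $P=H(f)$ has dimension $n$. It suffices to show that $\nu(f,0)\ge n+1$. For this we may restrict the partition to the pairs with this $f$, on which $M$ is closed.

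Put $u(x)=c\cdot x-\min_{x'\in P}c\cdot x'$, so that the minimum set is the face $F$ of Lemma II.1.3. If $\dim F\ge1$, choose a facet of $F$ which misses the selected point, and choose $v$ as in a descent. Adding a small positive multiple of the linear part of $v$ to $c$ makes this facet the minimum set, and so gives a step. Starting from $c=0$, we can do this $n$ times. Q.E.D.

Our last result allows an error in the value.

**Theorem II.3.3.** Let $C=[0,1]^n$ with $n\ge2$, let $q=0$, and let $\mu(f)=\min\{x_n\mid x\in H(f)\}$. For $\epsilon>0$, let $\kappa_\epsilon$ be the least $\kappa(\psi)$ among real functions $\psi$ with $|\psi-\mu|\le\epsilon$ on $T$. If $\lceil1/(2\epsilon)\rceil\le n\lfloor m/2\rfloor+1$, then
$$\kappa_\epsilon=\lceil1/(2\epsilon)\rceil.$$
For all smaller $\epsilon$ we have $n\lfloor m/2\rfloor+1\le\kappa_\epsilon\le mn+1$.

*Proof.* The function $\mu$ is continuous wherever $H$ is, and $\kappa_\epsilon$ cannot decrease when $\epsilon$ does. So the second assertion follows from the first and Theorem II.1.2.

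Let $J=\lceil1/(2\epsilon)\rceil-1$. Since $J+1$ intervals of length $2\epsilon$ cover $[0,1]$, there is an admissible $\psi$ with at most $J+1$ values. For the converse we may assume $J\ge1$. Put $\delta=1/J$, and choose $\delta'$ with $2\epsilon<\delta'<\delta$.

Fix an admissible $\psi$ and a finite partition on whose pieces it is continuous. Near any $f$, on the piece containing $f$, we have $\mu\le\mu(f)+(2\epsilon+\delta')/2$. Also $\mu$ is lower semicontinuous. By Lemma I.1.1(b), a sufficiently small perturbation which raises $\mu$ by at least $\delta'$ is a step. We make $J$ such steps, in rounds of $n$. Each round uses two rows, and we stop as soon as the $J$-th step has been made.

Write $x=(z,y)$ with $y=x_n$. After $i$ complete rounds, put $a=in\delta$. The constraints will then say that $0\le y\le1$, that $z$ lies in an $(n-1)$-dimensional cube or simplex $\Delta$, and that $y$ is at least as large as certain affine functions of $z$, none of which exceeds $a$ on $\Delta$. In particular $\mu\le a$. This description holds for $i=0$ and $f=0$.

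Choose faces $\Delta=F_1\supset F_2\supset\dots\supset F_n$, each a facet of the one before, and an affine function $\omega(z)$ such that
$$\min_{F_j}\omega=a+j\delta,\qquad\max_\Delta\omega=a+n\delta.$$
For a simplex, give $\omega$ the values $a+\delta,\dots,a+n\delta$ at the vertices, and delete the vertices in that order. For the cube, take $\omega=a+\delta(1+\sum z_j)$, and set the coordinates equal to one in turn.

First replace a zero row by $t(\omega(z)-y)$. This raises $\mu$ to $a+\delta$. From now on in this round, $\mu$ is the minimum of $\omega$ over the allowed points $z$, and the system is feasible as long as that minimum is at most one.

Next use a second row $u$, depending on $z$ alone, to descend through $F_2,\dots,F_{n-1}$. Each descent raises $\mu$ by $\delta$.

Finally, cut the edge $F_{n-1}$. Take $v$ negative at the vertex $F_n$, and zero at the point $z^*$ of the edge where $\omega=a+(n-1)\delta+\delta'$. For small $t$, the function $u+tv$ is negative at $F_n$ and positive at every other vertex of $\Delta$. It therefore cuts off a simplex, which is the next $\Delta$. One vertex of this simplex is $z^*$, and the others tend to $F_n$ as $t\to0$. So for small $t$ the cut raises $\mu$ by $\delta'$. The description above now holds with $i+1$ in place of $i$.

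After $s$ steps the minimum of the current $\omega$ is at most $s\delta$, so the first $J$ steps keep the system feasible. They use at most $2\lceil J/n\rceil\le m$ rows. Hence the partition has at least $J+1$ pieces. Q.E.D.
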